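# Sharp Worst-Case Accuracy of an Interior-Point Algorithm with Noisy and Ill-Conditioned Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case accuracy of the best iterate of the noisy interior-point algorithm of Curtis, Dezfulian, and Wächter is determined up to constant factors. The setting is a fixed barrier parameter, bounded smooth data, bounded slacks, and bounded Hessian approximations that are uniformly positive definite on the constraint null spaces. Let function errors be at most $\epsilon$, derivative errors at most $\sqrt\epsilon$, and the singular values of the scaled Jacobians at least $\gamma$, with $\epsilon$ and $\gamma$ small. For a fixed initial merit parameter, the constraint residual is of order $\min\{1,\epsilon/\gamma^3\}$, and the threshold for guaranteeing a feasible iterate is $\gamma\asymp\epsilon^{1/4}$. With no rank assumption, the computed dual residual and the gradient of the squared constraint violation are of order $\epsilon^{1/6}$. The lower bounds hold at every iteration on strictly feasible convex problems with three variables and two constraints. If the initial merit parameter may be arbitrarily small, the order of the latter measure becomes $\epsilon^{1/8}$.

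## 1. Introduction

Curtis, Dezfulian, and Wächter [4] proposed an interior-point algorithm for inequality-constrained problems whose functions and derivatives carry bounded deterministic errors. It combines the step decomposition of [5, 6], which is designed to cope with nearly singular Jacobians, with the relaxed Armijo condition of [1, 7, 11].

Their analysis does not determine how accurate the algorithm is. Theorem 1 of [4] shows that a model reduction eventually falls below a threshold. Even with singular values bounded away from zero, that threshold contains a term, proportional to the initial merit parameter, that does not vanish with the noise. Theorem 2 of [4] drops the rank assumption, but its threshold involves differences between noisy and noiseless steps that are not bounded there in terms of the noise.

More is known for other methods. Suppose that function errors are at most $\epsilon$ and derivative errors at most $\sqrt\epsilon$. Without a rank assumption, the trust-region method of Sun and Nocedal [12, Proposition 1] reduces a stationarity measure for infeasibility to $O(\sqrt\epsilon)$ for equality constraints. The SQP method of Oztoprak and Byrd [10, Theorem 3.8] does so for inequalities. The normal step used in [4] has been analyzed for rank-deficient equality constraints by Berahas, Shi, and Zhou [2], with bounded noise, and by O'Neill and Tang [9], with exact constraints. These results are upper bounds, and we know of no matching lower bounds for methods that use this step. They might lead one to expect accuracy $O(\sqrt\epsilon)$ from the algorithm of [4]. We show that this expectation is false and find the correct orders.

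### 1.1. Contributions

Let $\gamma$ be a lower bound on the singular values of all scaled Jacobians in a run, and let $\tau_{-1}\in(0,1]$ be the initial merit parameter. Under Assumptions 2.1, 4.1, and 4.2, and for small $\epsilon$ and $\gamma$, the table gives the worst-case order of each measure at the best iterate. Bars denote noiseless values.

| Measure | $\tau_{-1}$ fixed, $\gamma\ge\epsilon^{1/3}$ | $\tau_{-1}$ fixed, $0\le\gamma\le\epsilon^{1/3}$ | $\tau_{-1}$ arbitrary, $\gamma=0$ |
|---|---|---|---|
| Computed model reduction | $\epsilon/\gamma$ | $\epsilon^{2/3}$ | $\epsilon^{1/2}$ |
| $\Vert g+J^Ty\Vert$ | $\epsilon^{1/2}/\gamma$ | $\epsilon^{1/6}$ | $1$ |
| $\Vert\bar J^T\bar c\Vert$ | $\epsilon/\gamma^2$ | $\epsilon^{1/3}$ | $\epsilon^{1/4}$ |
| $\Vert\bar c\Vert$ | $\epsilon/\gamma^3$ | $1$ | $1$ |
| $\Vert\bar J_I^T\max\{\bar c_I,0\}\Vert$ | $\epsilon^{1/2}/\gamma$ if $\gamma\le\kappa\epsilon^{1/4}$; $0$ if $\gamma\ge C\epsilon^{1/4}$ | $\epsilon^{1/6}$ | $\epsilon^{1/8}$ |

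Here $\kappa$ and $C$ are constants. The upper bounds in each column hold at one common iterate (Theorem 1). The lower bounds in each column hold together at every iterate of one run, on a problem that depends on $\epsilon$ and $\gamma$ (Theorems 2 and 3). For fixed $\tau_{-1}$, either Jacobian noise alone or the relaxation of the line search alone is enough to produce them.

We also prove two complements.

- On a linear program with a constant Jacobian error, the iterates eventually remain infeasible from every starting point. This holds for all uniformly bounded and uniformly positive diagonal Hessian approximations, and all nonsummable admissible step sizes (Theorem 4).
- The noiseless model reduction studied in [4, Theorem 1] has worst-case order $\epsilon/\gamma^2$ when $\tau_{-1}$ is fixed and $\sqrt\epsilon\le\gamma\le1$. Moreover, some of our bounds cannot be improved by any deterministic algorithm (Theorem 5).

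### 1.2. Notation

Norms are Euclidean, $x^{(i)}$ is the $i$th component of $x$, $e$ is a vector of ones, and $S=\operatorname{diag}(s)$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the bound $M$ in our assumptions, the number $q$ of constraints, and the *parameters* $(\mu,\omega,\sigma,\delta_\tau,\eta_s,\eta_\phi,\zeta)$. In particular, $C$ is independent of $\epsilon$, $\gamma$, $\tau_{-1}$, and the iteration index. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### 1.3. Outline

Sections 2 and 3 recall the problem and the algorithm. Section 4 proves the upper bounds, and Section 5 constructs the examples. Section 6 concludes.

## 2. Problem Description

Consider minimizing $\bar f_0(x)$ subject to $\bar c_I(x)\le0$, where $\bar f_0:\mathbb R^n\to\mathbb R$ and $\bar c_I:\mathbb R^n\to\mathbb R^q$ have gradient $\bar g_0$ and Jacobian $\bar J_I$. The algorithm sees only functions $f_0,c_I,g_0,J_I$, which may be discontinuous. Fix $M\ge1$.

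**Assumption 2.1.** *The iterates and trial points lie in an open convex set $\mathcal X$ on which $\bar f_0\ge f_{\inf}$, the norms of $\bar c_I,\bar g_0,\bar J_I$ are at most $M$, and $\bar g_0,\bar J_I$ are $M$-Lipschitz. On $\mathcal X$, the errors in $f_0,c_I,g_0,J_I$ are bounded in norm by positive numbers $\epsilon_f,\epsilon_c,\epsilon_g,\epsilon_J$, and*
$$\epsilon:=\max\{\epsilon_f,\epsilon_c,\epsilon_g^2,\epsilon_J^2\}\le1 .$$

The four quantities in this maximum are equal in the experiments of [4].

For a barrier parameter $\mu>0$ and $z=(x,s)$ with $s>0$, let
$$f(z)=f_0(x)-\mu\sum_{i=1}^q\log s^{(i)},\quad c(z)=c_I(x)+s,\quad g(z)=\begin{bmatrix}g_0(x)\\-\mu e\end{bmatrix},\quad J(z)=\begin{bmatrix}J_I(x)&S\end{bmatrix},$$
and define $\bar f,\bar c,\bar g,\bar J$ in the same way from the true functions. The barrier subproblem is to minimize $\bar f$ subject to $\bar c=0$. Failing that, one seeks a stationary point of $\frac12\|\max\{\bar c_I(x),0\}\|^2$.

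## 3. Algorithm Description, Fixed Barrier Parameter

A subscript $k$ denotes evaluation at $z_k$.

**Algorithm 1** (from [4]). Choose $\omega,\zeta>0$, $\sigma,\delta_\tau,\eta_s,\eta_\phi\in(0,1)$, $\tau_{-1}>0$, and $z_0$ with $s_0>0$ and $c(z_0)\ge0$. For $k=0,1,\dots$, do the following.

1. Let $v_k$ minimize $\|c_k+J_kv\|$ over $v\in\operatorname{range}(J_k^T)$ with $\|v\|\le\omega\|J_k^Tc_k\|$. Put $\ell_k=\|c_k\|-\|c_k+J_kv_k\|$.
2. Choose a symmetric matrix $W_k=\operatorname{diag}(H_k,\Sigma_k)$ and solve
$$W_kd_k+J_k^Ty_{k+1}=-g_k,\qquad J_kd_k=J_kv_k .\tag{1}$$
Put $u_k=d_k-v_k$. Stop if $J_k^Tc_k=0$ and $g_k+J_k^Ty_{k+1}=0$.
3. Put $G_k=g_k^Td_k+\frac12u_k^TW_ku_k$. If $\tau_{k-1}G_k\le(1-\sigma)\ell_k$, set $\tau_k=\tau_{k-1}$. Otherwise set $\tau_k=\min\{(1-\delta_\tau)\tau_{k-1},(1-\sigma)\ell_k/G_k\}$. The model reduction is $\Delta_k=\ell_k-\tau_kg_k^Td_k$.
4. Write $d_k=(d_k^x,d_k^s)$ and $\hat d_k=(d_k^x,S_kd_k^s)$. Let $\alpha_k^{\max}$ be the largest $\alpha\le1$ with $\alpha d_k^s\ge-\eta_se$.
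5. With $\phi(z,\tau)=\tau f(z)+\|c(z)\|$ and $\varepsilon_k=\tau_k\epsilon_f+\epsilon_c$, let $\alpha_k$ be the first of $\alpha_k^{\max},\alpha_k^{\max}/2,\dots$ that satisfies
$$\phi(z_k+\alpha\hat d_k,\tau_k)\le\phi(z_k,\tau_k)-\eta_\phi\alpha\Delta_k+(2+\zeta)\varepsilon_k.\tag{2}$$
6. Set $x_{k+1}=x_k+\alpha_kd_k^x$ and $s_{k+1}=\max\{s_k+\alpha_kS_kd_k^s,-c_I(x_{k+1})\}$.

Throughout, we take $\tau_{-1}\le1$; the experiments in [4] use $0.1$.

The iterates satisfy $s_k>0$ and $c_k\ge0$, and the slack reset in Step 6 does not increase $\phi$ [4, Remark 3.1]. We have omitted the test in [4] for an exactly infeasible stationary point. It never applies, because $J_k^Tc_k=0$ forces $c_k=0$ when $s_k>0$.

Applying Steps 1–3 at the same iterates, with the same $W_k$ and $\tau_{-1}$ but with true values and no stopping, defines $\bar v_k,\bar u_k,\bar d_k,\bar y_{k+1},\bar\ell_k,\bar\tau_k$, and $\bar\Delta_k$. We also put
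$$\chi_k=\|g_k+J_k^Ty_{k+1}\|,\quad\rho_k=\|J_k^Tc_k\|,\quad\bar\rho_k=\|\bar J_k^T\bar c_k\|,\quad\bar\psi_k=\|\bar J_I(x_k)^T\max\{\bar c_I(x_k),0\}\| .$$
Theorems 1 and 2 of [4] concern $\bar\Delta_k$ and $\bar\rho_k$, respectively.

## 4. Analysis of Algorithm 1

### 4.1. Discussion of Aims

Without a rank assumption, the merit parameter can become arbitrarily small, and so can the step sizes. We show that the merit parameter can be *reduced* to a small value $\tau$ only at an iterate with $\Delta_k\lesssim\tau^2$. On the other hand, while it is at least $\tau$, the line search makes progress until $\Delta_k\lesssim\epsilon/\tau$. These two bounds agree at $\tau=\epsilon^{1/3}$, which is the source of the cube root.

### 4.2. Assumptions and Well-Posedness

**Assumption 4.1.** *For all $k$, $\|W_k\|\le M$, and $p^TW_kp\ge\|p\|^2/M$ for all $p\in\operatorname{null}(J_k)\cup\operatorname{null}(\bar J_k)$.*

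**Assumption 4.2.** *With $\Gamma:=\max\{0,\bar f(z_0)-f_{\inf}\}$, either (i) $\|s_k\|\le M$ for all $k$, or (ii) $\|s_0\|\le M$ and $\Gamma\le M$.*

Assumption 4.1 and alternative (i) are as in [4]. Alternative (ii) concerns only the starting point. We do not use Assumption 4.4 of [4].

Since $J_k$ has full row rank, (1) has a unique solution. The line search is finite [4, Lemma 4.1]. If the algorithm stops in iteration $k$, then $c_k=0$ and $d_k=0$, and we put $\tau_k=\tau_{k-1}$ and $\Delta_k=0$.

Let $s_{\sup}$ be the largest $b\ge1$ with $b\le8M+\mu q\log b$. Then $M\le s_{\sup}\lesssim1$. Whenever $\|s_k\|\le s_{\sup}$, the norms of $c_k,g_k,J_k$ and of their true counterparts are $\lesssim1$.

### 4.3. Convergence Analysis

We begin with estimates of a kind that is standard for this step decomposition; compare [4, 5].

**Lemma 4.1.** *Suppose that Assumptions 2.1 and 4.1 hold and $\|s_k\|\le s_{\sup}$. Then*
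$$\sigma_{\min}(J_k)\|v_k\|\le\ell_k,\qquad\|v_k\|^2\lesssim\rho_k^2\lesssim\|c_k\|\ell_k\lesssim\ell_k,\tag{3}$$
$$\|d_k\|\lesssim1,\qquad G_k+\tfrac12u_k^TW_ku_k\lesssim\|v_k\|,\tag{4}$$
$$\ell_k+\tau_k\|d_k\|^2\lesssim\Delta_k\lesssim1.\tag{5}$$

*Proof.* Drop the index and let $R=c+Jv$. If $R=0$, then $\ell=\|Jv\|\ge\sigma_{\min}(J)\|v\|$, since $v\in\operatorname{range}(J^T)$. Otherwise $J^TR\ne0$, and optimality makes $v$ a negative multiple of $J^TR$. Hence
$$\|R\|\|c\|\ge R^Tc=\|R\|^2+\|J^TR\|\|v\|\ge\|R\|\big(\|R\|+\sigma_{\min}(J)\|v\|\big).$$
This proves the first bound in (3).

With $a=\min\{\omega,\|J\|^{-2}\}\gtrsim1$, the vector $-aJ^Tc$ is feasible in Step 1. Therefore $\|R\|^2\le\|c\|^2-a\rho^2$, so $2\|c\|\ell\ge a\rho^2$. Together with $\|v\|\le\omega\rho$, this completes (3).

Multiplying the first equation in (1) by $u^T$ gives $u^TWu=-(g+Wv)^Tu$. It follows that $\|u\|\lesssim1$ and $G+\frac12u^TWu=(g-Wu)^Tv$, which gives (4).

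Finally, Step 3 ensures $\tau G\le(1-\sigma)\ell$, that is, $\Delta\ge\sigma\ell+\frac12\tau u^TWu$. Now (5) follows from (3), (4), and $\tau\le1$. ∎

The next lemma is the key to the analysis without a rank assumption.

**Lemma 4.2.** *Suppose that Assumptions 2.1 and 4.1 hold, $\|s_k\|\le s_{\sup}$, and $\tau_k<\tau_{k-1}$. Then $\sigma_{\min}(J_k)\lesssim\tau_k$ and $\Delta_k\lesssim\tau_k^2$.*

*Proof.* By Step 3, $G_k>0$ and $\tau_k\ge(1-\delta_\tau)(1-\sigma)\ell_k/G_k$. Thus (4) gives
$$v_k\ne0,\qquad u_k^TW_ku_k\lesssim\|v_k\|,\qquad\ell_k\lesssim\tau_k\|v_k\| .$$
Comparing the last bound with (3) yields $\sigma_{\min}(J_k)\lesssim\tau_k$ and $\|v_k\|\lesssim\tau_k$. Consequently,
$$\Delta_k=\ell_k-\tau_kG_k+\tfrac12\tau_ku_k^TW_ku_k\lesssim\tau_k\|v_k\|\lesssim\tau_k^2.\qquad∎$$

We now identify when an iteration makes progress in spite of the noise. Let $\nu_k=\max\{\tau_k,\Delta_k\}$.

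**Lemma 4.3.** *Suppose that Assumptions 2.1 and 4.1 hold. There is a positive constant $K\lesssim1$ such that, if $\|s_k\|\le s_{\sup}$ and $\nu_k\Delta_k\ge K\epsilon$, then $\phi(z_{k+1},\tau_k)\le\phi(z_k,\tau_k)-\epsilon$.*

*Proof.* Drop the index and let $\alpha$ be a trial step size. We use Taylor's theorem, the error bounds, the inequality $-\log(1+a)\le-a+a^2/(1-\eta_s)$ for $a\ge-\eta_s$, and the convexity bound $\|c+\alpha Jd\|\le\|c\|-\alpha\ell$. These give, with $C_1\lesssim1$,
$$\phi(z+\alpha\hat d,\tau)-\phi(z,\tau)\le-\alpha\Delta+\alpha(\tau\epsilon_g+\epsilon_J)\|d\|+C_1\alpha^2\|d\|^2+2\varepsilon .$$
By (4) and (5), $\nu\|d\|^2\lesssim\Delta$. Hence $\sqrt\epsilon\|d\|\lesssim\sqrt{\epsilon\Delta/\nu}\le\Delta/\sqrt K$. The right-hand side above is therefore at most
$$-\alpha\Delta\big(1-C_2/\sqrt K-C_2\alpha/\nu\big)+2\varepsilon,$$
where $C_2\lesssim1$ does not depend on $K$.

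If $\sqrt K\ge2C_2/(1-\eta_\phi)$, then every trial $\alpha\le(1-\eta_\phi)\nu/(2C_2)$ satisfies (2). Also $\alpha^{\max}\gtrsim1\gtrsim\nu$ by (4) and (5). Thus $\alpha_k\gtrsim\nu$, with a constant independent of $K$. By (2), the merit function decreases by at least $\eta_\phi\alpha_k\Delta-2(2+\zeta)\epsilon$, which is at least $\epsilon$ for a sufficiently large constant $K$. ∎

The slack bound in the next lemma adapts an argument of Byrd, Gilbert, and Nocedal [3].

**Lemma 4.4.** *Suppose that Assumptions 2.1, 4.1, and 4.2 hold. Then there is a first index $k_1$ with $\nu_{k_1}\Delta_{k_1}<K\epsilon$. Moreover, $k_1\lesssim(1+\Gamma)/\epsilon$, and $\|s_k\|\le s_{\sup}$ for all $k\le k_1$.*

*Proof.* Suppose that iteration $k$ is reached, and that $\|s_j\|\le s_{\sup}$ and $\nu_j\Delta_j\ge K\epsilon$ for all $j<k$. Put
$$b=\max\{1,\|s_0\|,\dots,\|s_k\|\},\qquad f_{\rm low}=f_{\inf}-1-\mu q\log b .$$
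Then $f(z_j)\ge f_{\rm low}$ for $j\le k$. Since $\{\tau_j\}$ is nonincreasing, Lemma 4.3 shows that $\tau_j(f(z_j)-f_{\rm low})+\|c_j\|$ drops by at least $\epsilon$ in each iteration before $k$. Thus
$$\|c_j\|+j\epsilon\le\Gamma+2+\mu q\log b+(2M+1)\qquad(j\le k).\tag{6}$$
Under alternative (ii), (6) and $\|s_j\|\le\|c_j\|+M+1$ give $b\le8M+\mu q\log b$. So $b\le s_{\sup}$ under either alternative, and (6) gives $k\lesssim(1+\Gamma)/\epsilon$. If $\nu_k\Delta_k\ge K\epsilon$, the algorithm does not stop in iteration $k$. The result follows by induction. ∎

We can now prove the upper bounds.

**Theorem 1.** *Suppose that Assumptions 2.1, 4.1, and 4.2 hold.*

*(a) For every $\tau_{-1}\in(0,1]$, some $k\lesssim(1+\Gamma)/\epsilon$ satisfies*
$$\Delta_k\lesssim\epsilon^{1/2},\qquad\rho_k+\bar\rho_k\lesssim\epsilon^{1/4},\qquad\bar\psi_k\lesssim\epsilon^{1/8},\qquad\chi_k+\|\bar c_k\|\lesssim1 .$$

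*(b) Suppose also that $\tau_{-1}\ge1/M$ and $\sigma_{\min}(J_j)\ge\gamma$ for all $j$, where $\gamma\in[0,1]$. Put $t=\max\{\gamma,\epsilon^{1/3}\}$. Then some $k\lesssim(1+\Gamma)/\epsilon$ satisfies*
$$\Delta_k\lesssim\frac\epsilon t,\qquad\chi_k+\bar\psi_k\lesssim\frac{\sqrt\epsilon}t,\qquad\rho_k+\bar\rho_k\lesssim\frac\epsilon{t^2},\qquad\|\bar c_k\|\lesssim\frac\epsilon{t^3}.$$

*(c) If $\gamma>0$ in (b), the same $k$ satisfies $\|\bar g_k+\bar J_k^Ty_{k+1}\|\lesssim\sqrt\epsilon/\gamma$ and $\bar\Delta_k\lesssim\epsilon/\gamma^2$. Furthermore, there is a constant $C\lesssim1$ such that $\gamma\ge C\epsilon^{1/4}$ implies $\bar c_I(x_k)<0$.*

*Proof.* We first show that, for $k\le k_1$,
$$\bar\rho_k\lesssim\rho_k+\sqrt\epsilon\|c_k\|+\epsilon,\qquad\bar\psi_k\lesssim\sqrt{\rho_k}+\sqrt\epsilon.\tag{7}$$
The first bound follows from $\bar J^T\bar c=J^Tc+(\bar J-J)^Tc+\bar J^T(\bar c-c)$. For the second, note that $\max\{c_I(x_k),0\}=c_k-\min\{c_k,s_k\}$ and
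$$\|\min\{c_k,s_k\}\|^2\le s_k^Tc_k\le\sqrt q\,\|S_kc_k\|\le\sqrt q\,\rho_k .$$
The noisy counterpart of $\bar\psi_k$ is therefore $\lesssim\rho_k+\sqrt{\rho_k}\lesssim\sqrt{\rho_k}$. Passing to true values changes it by an amount $\lesssim\sqrt\epsilon$.

(a) At $k=k_1$ one has $\Delta_k^2<K\epsilon$. Apply (3)–(5), (7), and $\chi_k=\|W_kd_k\|$.

(b) We claim that some $k\le k_1$ satisfies
$$\Delta_k\lesssim\epsilon/t,\qquad\|d_k\|^2\lesssim\epsilon/t^2.\tag{8}$$
Suppose first that $\tau_{k_1}=\tau_{-1}$, or $\tau_{k_1}\ge t$, or $t=\gamma$. In each case $\tau_{k_1}\gtrsim t$; in the third, apply Lemma 4.2 to the last reduction of the merit parameter up to $k_1$, if there is one. Then $k=k_1$ satisfies (8) by Lemma 4.4 and (5).

Otherwise, $\tau_{k_1}<t=\epsilon^{1/3}$, and the merit parameter was reduced to this value in some iteration $k\le k_1$. Lemma 4.2 and (5) give $\Delta_k\lesssim\tau_k^2\le\epsilon/t$ and $\|d_k\|^2\lesssim\tau_k\le\epsilon/t^2$. This proves the claim.

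By (8) and (5), $\chi_k\lesssim\sqrt\epsilon/t$ and $\ell_k\lesssim\epsilon/t$. If $t=\gamma$, then $\|c_k\|\le\rho_k/t$, and (3) gives $\rho_k\lesssim\epsilon/t^2$ and $\|c_k\|\lesssim\epsilon/t^3$. If $t=\epsilon^{1/3}$, the same bounds follow from $\rho_k^2\lesssim\ell_k$ and $\|c_k\|\lesssim1$. Since $\sqrt\epsilon\le t\le1$, the remaining bounds follow from (7) and $\|\bar c_k\|\le\|c_k\|+\epsilon$.

(c) By (1), $\|y_{k+1}\|\lesssim1/\gamma$. Hence
$$\|\bar g_k+\bar J_k^Ty_{k+1}\|\le\chi_k+\sqrt\epsilon\,(1+\|y_{k+1}\|)\lesssim\sqrt\epsilon/\gamma .$$
Since $\bar J_k\bar u_k=0$, one has $\bar u_k^TW_k\bar u_k=-(\bar g_k+\bar J_k^Ty_{k+1}+W_k\bar v_k)^T\bar u_k$. Thus $\|\bar u_k\|\lesssim\sqrt\epsilon/\gamma+\|\bar v_k\|$, where $\|\bar v_k\|\le\omega\bar\rho_k\lesssim\epsilon/t^2\le1$. Using $\bar\ell_k\le\|\bar J_k\bar v_k\|$ and $\bar\tau_k\le1$, we obtain
$$\bar\Delta_k=\bar\ell_k+\bar\tau_k\big(\bar u_k^TW_k\bar d_k-\bar g_k^T\bar v_k\big)\lesssim\|\bar u_k\|^2+\|\bar v_k\|\lesssim\epsilon/\gamma^2 .$$

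Finally, let $\gamma\ge C\epsilon^{1/4}$ with $C\ge1$. Then $\|S_ky_{k+1}-\mu e\|\le\chi_k\lesssim C^{-2}$, which is at most $\mu/2$ for large $C$. Every component of $s_k$ is then at least $\mu/(2\|y_{k+1}\|)\gtrsim\gamma$, whereas $\|\bar c_k\|\lesssim\gamma/C^4$. So $\bar c_I(x_k)=\bar c_k-s_k<0$ for large $C$. ∎

Part (c) shows that the nonvanishing term in [4, Theorem 1] is unnecessary. The proof never compares $\tau_k$ with $\bar\tau_k$. If the singular value bound holds only from some iteration onward, as [4] allows, the theorem can be applied from that iteration, with constants that depend on the state there.

## 5. Worst-Case Examples

The idea of the construction is as follows. Near a Jacobian with smallest singular value $t$, the multipliers can have size $1/t$. A Jacobian column of size $\xi$ then produces a step of length about $\xi/t$, and a predicted gain in feasibility of about $\xi^2/t$. If the column is due to noise, or if the step overshoots, none of this gain is realized. Meanwhile, the trust region asks for a gain of only about $t^2\|c\|$. When $\|c\|\asymp\xi^2/t^3$, the unrealized gain meets the entire request, and the algorithm stalls.

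### 5.1. A Family of Problems

For $0<t\le r\le\frac12$, define
$$p=\begin{bmatrix}1\\r\end{bmatrix},\quad P=\|p\|^2,\quad s_*=\begin{bmatrix}t\\t/r\end{bmatrix},\quad\beta=\frac{2+t^2/r^2}P,\quad a=\begin{bmatrix}r(\beta-1)\\\beta r^2-1\end{bmatrix}.$$
Then $1\le P\le\frac54$ and $\frac85\le\beta\le3$. Direct calculation gives
$$S_*p=te,\qquad a^Tp=t^2/r,\qquad(aa^T+S_*^2)p=\beta t^2p,\qquad\det\begin{bmatrix}a&p\end{bmatrix}=1-r^2.\tag{9}$$
Write $x=(x^{(1)},x^{(2)},w)$. Given $\theta>0$ and differentiable scalar functions $F$ and $h$, let
$$\begin{aligned}\bar f_0(x)&=F(w)-\mu(t/r)x^{(1)}-\mu Px^{(2)},\\ \bar c_I(x)&=(\theta+h(w))p-s_*+x^{(1)}a+tx^{(2)}p.\end{aligned}\tag{10}$$
All evaluations are exact, except that the third column of $J_I$ is reported as $\xi(w)p$, for a function $\xi$ to be chosen. The Jacobian error has norm $\sqrt P\,|\xi(w)-h'(w)|$. We use the primal choice $W_k=\operatorname{diag}(I,\mu I)$.

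**Lemma 5.1.** *Suppose that $z_k=(0,0,w,s_*)$, and put*
$$\vartheta=\theta+h(w),\qquad\xi=\xi(w),\qquad\lambda=(\beta+P)t^2+P\xi^2,\qquad\delta=F'(w)+\mu P\xi/t .$$
*If $\vartheta>0$, $\omega\lambda\le1$, and*
$$\xi\delta=\omega\lambda\vartheta,\tag{11}$$
*then $d_k=(0,0,-\delta,0,0)$, $y_{k+1}=(\mu/t)p$, and $\alpha_k^{\max}=1$. Moreover,*
$$\sigma_{\min}(J_k)\ge t,\quad\ell_k=\sqrt P\,\xi\delta,\quad\chi_k=|\delta|,\quad\min\{\rho_k,\bar\rho_k\}\ge t\vartheta,\quad\|\bar c_k\|\ge\vartheta .$$
*If also $2t\le\vartheta\le t/r^2$, then $\bar c_I^{(1)}(x_k)\ge\vartheta/2$ and $\bar\psi_k\ge\frac3{10}r\vartheta$.*

*Proof.* Here $c_k=\bar c_k=\vartheta p$ and $J_k=[\,a\ \ tp\ \ \xi p\ \ S_*\,]$. By (9), $J_kJ_k^Tp=\lambda p$. The vector $v=-\omega J_k^Tc_k$ lies on the boundary of the trust region and satisfies
$$J_k^T(c_k+J_kv)+\frac{1-\omega\lambda}\omega\,v=0 .$$
The multiplier is nonnegative, so $v_k=v$ and $J_kv_k=-\omega\lambda\vartheta p$.

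For the stated $d_k$ and $y_{k+1}$, (9) gives $g_k+J_k^Ty_{k+1}=(0,0,\delta,0,0)=-W_kd_k$. Also $J_kd_k=-\xi\delta p=J_kv_k$ by (11). Thus they solve (1), and the formulas for $\ell_k$ and $\chi_k$ follow. The other displayed bounds follow from $S_*\succeq tI$ and $S_*c_k=t\vartheta e$.

Under the last hypothesis, $\bar c_I(x_k)=(\vartheta-t,\ r\vartheta-t/r)$ has first component at least $\vartheta/2$ and second component at most $0$. Hence $\bar\psi_k\ge a^{(1)}\vartheta/2\ge\frac3{10}r\vartheta$. ∎

### 5.2. Sharpness for a Fixed Initial Merit Parameter

**Theorem 2.** *For any choice of the parameters, there are $M\ge1$ and $t_0,\kappa>0$ with the following property. Let $0<\epsilon\le t_0^3$, $0\le\gamma\le t_0$, and $t=\max\{\gamma,\epsilon^{1/3}\}$. Then there are two instances with $n=3$ and $q=2$:*

- *(L) a linear program in which only the Jacobian is inexact, with $\epsilon_J=\sqrt\epsilon$;*
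- *(Q) a problem with linear objective and convex quadratic constraints, in which all evaluations are exact and the algorithm is given the bound $\epsilon_c=\epsilon$.*

*The other noise bounds may take any positive values consistent with $\epsilon$. Both problems are strictly feasible, have a solution, and have linearly independent constraint gradients everywhere.*

*For each instance there is a starting point from which Algorithm 1, with $W_k=\operatorname{diag}(I,\mu I)$ and any $\tau_{-1}\in(0,1]$, does not stop and satisfies Assumptions 2.1, 4.1, and 4.2. For all $k$, one has $\sigma_{\min}(J_k)\ge t$ and*
$$\Delta_k\gtrsim\frac\epsilon t,\qquad\chi_k\gtrsim\frac{\sqrt\epsilon}t,\qquad\min\{\rho_k,\bar\rho_k\}\gtrsim\frac\epsilon{t^2},\qquad\|\bar c_k\|\gtrsim\frac\epsilon{t^3}.\tag{12}$$
*If $\gamma\le\kappa\epsilon^{1/4}$, then in addition every $x_k$ is infeasible and $\bar\psi_k\gtrsim\sqrt\epsilon/t$.*

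*Proof.* The constants in this proof depend only on the parameters. Use (10) with $F=0$ and
$$r=\min\Big\{\frac12,\frac{\kappa_0t^2}{\sqrt\epsilon}\Big\},\qquad\kappa_0^2=\frac\omega{\mu(2+\zeta)} .$$
Since $\epsilon\le t^3$, we have $r\ge t$ when $t_0\le\min\{\frac12,\kappa_0^2\}$. In each instance we will choose $\xi_0>0$ with $\epsilon/2\le\xi_0^2\le(2+\zeta)\epsilon$, and then put
$$\lambda_0=(\beta+P)t^2+P\xi_0^2\asymp t^2,\qquad\delta_0=\frac{\mu P\xi_0}t\asymp\frac{\sqrt\epsilon}t,\qquad\theta=\frac{\xi_0\delta_0}{\omega\lambda_0}\asymp\frac\epsilon{t^3}.$$
For small $t_0$ one has $\omega\lambda_0\le1$. Lemma 5.1 then applies at each point $(0,0,w,s_*)$ with
$$h(w)=0,\qquad|\xi(w)|=\xi_0.\tag{13}$$
At such a point $g_k^Td_k=0$, so $\Delta_k=\ell_k$ and (12) holds. Only $w$ moves. If the new value of $w$ again satisfies (13), then $c=\theta p>0$ there and the slack reset has no effect. It therefore suffices to preserve (13).

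*Instance (L).* Take $h=0$ and $\xi_0=\sqrt{\epsilon/P}$. Let $\xi(w)=\xi_0$ for $w\ge0$ and $\xi(w)=-\xi_0$ for $w<0$. Then (13) holds for all $w$. Starting from $w=0$, all iterates and trial points have $|w|\le\delta_0$, whatever the step sizes.

*Instance (Q).* For $t_0\le\mu/2$, we can choose $L\in[1,2)$ so that $\hat\alpha:=2t/(\mu PL)$ equals $2^{-j}$ for an integer $j\ge0$. Put $E=(2+\zeta)\epsilon$, define $b>0$ by $2\sqrt PLb^2=E$, and let
$$h(w)=\tfrac L2(w^2-b^2),\qquad\xi(w)=h'(w),\qquad\xi_0=Lb .$$
Then $\xi_0^2=LE/(2\sqrt P)$ is in the required range, and (13) holds at $w=\pm b$. Start from $w=b$.

The first trial step sizes are $m\hat\alpha$ for $m=2^j,\dots,2,1$. Since $\hat\alpha\delta_0=2b$, the trial point from $w=\pm b$ is $\pm(1-2m)b$. There $f$ is unchanged and $\|c\|$ has increased by $Em(m-1)$. Also $m\hat\alpha\Delta_k=mE$. So (2) reads
$$E\big(m(m-1)+\eta_\phi m\big)\le(2+\zeta)(\tau_k\epsilon_f+\epsilon).$$
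The right-hand side lies in $[E,2E]$. Every $m\ge2$ is rejected and $m=1$ is accepted. The iterates therefore alternate between $w=b$ and $w=-b$.

*Assumptions.* One has $b\lesssim\sqrt\epsilon$ and $\delta_0\lesssim\sqrt t$. For small $t_0$, all iterates and trial points thus lie in $\mathcal X=(-1,1)^3$. Since $\theta\lesssim1$, $t/r\le1$, and $s_k=s_*$, the assumptions hold with a constant $M$.

By (9), the first two columns of $\bar J_I$ are independent. Sufficiently negative $x^{(2)}$ gives strict feasibility. The point with $w=0$ at which both constraints are active is a KKT point with multiplier $(\mu/t)p$, and hence a solution by convexity.

*Infeasibility.* Since $\lambda_0\ge Pt^2$, one has $\theta\le\epsilon/(\kappa_0^2t^3)\le t/r^2$. If $t\le\kappa\epsilon^{1/4}$ for a small enough constant $\kappa$, then $\theta\ge2t$ and $r=\kappa_0t^2/\sqrt\epsilon$. Lemma 5.1 then shows that $x_k$ is infeasible and $\bar\psi_k\gtrsim r\theta\gtrsim\sqrt\epsilon/t$. Finally, decrease $t_0$ so that $\epsilon^{1/3}\le\kappa\epsilon^{1/4}$. Then $\gamma\le\kappa\epsilon^{1/4}$ implies $t\le\kappa\epsilon^{1/4}$. ∎

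We add three comments on this theorem.

- **The cycle persists with exact Hessians.** In (Q), let $\varrho(w)=(b/\pi)^2(1+\cos(\pi w/b))$. Replace $h$ by $h-L\varrho$, and add $\frac12(x^{(1)})^2+\frac12(x^{(2)})^2+\varrho(w)$ to the objective. At odd multiples of $b$, one has $\varrho=\varrho'=0$ and $\varrho''=1$. The run is unchanged, and $H_k=I$ is now the exact Hessian of the Lagrangian. With $y_0=\mu S_0^{-1}e$, the primal-dual choice $\Sigma_k=S_k\operatorname{diag}(y_k)$ equals $\mu I$. The Lipschitz constants stay bounded, but the objective is no longer convex.
- **The constraints need not be badly scaled.** The proof of (12) works equally well with $r=\frac12$. Both constraint gradients then have norm $\asymp1$.
- **The gap to [10] holds in the measure used there.** That measure is the largest decrease in the linearized $\ell_\infty$ violation over a ball of fixed radius. For $\gamma=0$, a short step of constant length along $-x^{(1)}$ gives a decrease $\gtrsim r\asymp\epsilon^{1/6}$ at every iterate above, whereas the bound in [10] is $O(\epsilon^{1/2})$.

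### 5.3. Sharpness for a Small Initial Merit Parameter

A small initial merit parameter is suggested in [4] as a way to reduce the nonvanishing term in its bound. The next theorem shows that a value of order $\sqrt\epsilon$ makes the worst-case exponents worse.

**Theorem 3.** *For any choice of the parameters, there are $M\ge1$ and $\epsilon_0,\kappa_1>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, there is an instance of (10), with a starting point, in which only the Jacobian is inexact and $\epsilon_J=\sqrt\epsilon$. On it, Algorithm 1 with $W_k=\operatorname{diag}(I,\mu I)$ and any $\tau_{-1}\in(0,\kappa_1\sqrt\epsilon\,]$ satisfies Assumptions 2.1, 4.1, and 4.2, and for all $k$,*
$$\Delta_k\gtrsim\epsilon^{1/2},\qquad\min\{\rho_k,\bar\rho_k\}\gtrsim\epsilon^{1/4},\qquad\bar\psi_k\gtrsim\epsilon^{1/8},\qquad\chi_k\ge1,\qquad\|\bar c_k\|\ge\tfrac12 .$$

*Proof.* Put $A=20(6\omega+4)$ and $\kappa_1=1/(10\omega+4A)$. Define $t>0$ by $t^2=\kappa_1\sqrt\epsilon$. Take $r=\sqrt t$, $\theta=1$, and
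$$h(w)=-At^2w^2,\qquad F(w)=\begin{cases}2w^2&\text{if }|w|\le\frac14,\\|w|-\frac18&\text{otherwise.}\end{cases}$$
We take $\epsilon_0$, and hence $t$, as small as needed. In particular, $t\le\min\{\frac14,\mu/\omega\}$, and $\vartheta=1+h(w)\in[\frac12,1]$ for $|w|\le1$.

For $\frac14\le|w|\le1$, let $\xi(w)$ have the sign of $w$, and let its magnitude be the positive solution of
$$|\xi|+P(\mu/t-\omega\vartheta)|\xi|^2=\omega\vartheta(\beta+P)t^2 .$$
This equation is exactly (11), and it gives $|\xi|\le5\omega t^2$. Elsewhere let $\xi=h'$. The Jacobian error is at most $\sqrt P(5\omega+2A)t^2\le\sqrt\epsilon$.

For $\frac14\le|w|\le1$ and small $t$, we have
$$2t^2\le\lambda\le5t^2\le1/\omega,\qquad1\le|\delta|\le\tfrac54,\qquad2t\le\vartheta\le t/r^2 .$$
Thus Lemma 5.1 applies, with $\omega t^2\le\ell_k\le6\omega t^2$ and $\Delta_k=\ell_k+\tau_k|\delta|$. This gives all the claimed bounds. Starting from $(0,0,1,s_*)$, it remains to show that $\frac14\le|w|\le1$ is preserved.

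By symmetry, let $w\in[\frac14,1]$. Each trial value $w'=w-\alpha\delta$ lies in $[-1,1]$, where $c>0$, so the slack reset has no effect. Condition (2) reads
$$\sqrt PAt^2(w^2-w'^2)\le\tau_k\big(F(w)-F(w')\big)-\eta_\phi\alpha\Delta_k+(2+\zeta)\varepsilon_k .$$
Here $\tau_k\le t^2$ and $|F(w)-F(w')|\le1$. Also $(2+\zeta)\varepsilon_k\le t^2$ for small $t$, because $\varepsilon_k\le2\epsilon=2t^4/\kappa_1^2$. The right-hand side therefore has absolute value at most $(6\omega+4)t^2=At^2/20$.

It follows that a trial point is accepted if $w'^2\ge w^2+\frac1{20}$, and only if $w'^2\ge w^2-\frac1{20}$. If $w\le\frac25$, the full step has $w'\le-\frac35$ and is accepted. If $w>\frac25$, the accepted point has $w'^2>\frac4{25}-\frac1{20}>\frac1{16}$. In both cases $\frac14\le|w'|\le1$.

The assumptions hold on $\mathcal X=(-2,2)^3$ with a constant $M$. ∎

### 5.4. Failure from Every Starting Point

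The preceding runs use particular starting points. Our next example, in the spirit of Wächter and Biegler [13], shows that the loss of feasibility needs neither a special start nor a special line search. Consider
$$\min_{x\in\mathbb R^2}\ -\mu x^{(1)}\quad\text{s.t.}\quad\gamma x^{(1)}\le0,\qquad\text{with }J_I\equiv\begin{bmatrix}\gamma&\epsilon_J\end{bmatrix},\tag{14}$$
where all other evaluations are exact. Here $\sigma_{\min}(J_k)\ge\gamma$, and the barrier subproblem is solved by $x^{(1)}=-1$ and $s=\gamma$.

**Theorem 4.** *For each $M\ge1$ there is $\kappa_2>0$, depending only on $(M,\mu,\omega)$, with the following property. Suppose that $0<\epsilon_J\le1$ and $2M\epsilon_J\le\gamma\le\kappa_2\sqrt{\epsilon_J}$. Run Algorithm 1 on (14) from any admissible starting point, with any diagonal matrices $W_k$ whose entries lie in $[1/M,M]$, and with any step sizes $\alpha_k\in(0,\alpha_k^{\max}]$.*

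*(a) If $\sum_k\alpha_k=\infty$, then $\liminf_k\bar c_I(x_k)\gtrsim\epsilon_J^2/\gamma^3$. The step sizes of Step 5 always have this divergent sum.*

*(b) If $s_0\le1$ and $\bar c_I(x_0)\ge1$, then $\bar c_I(x_k)\gtrsim\min\{1,\epsilon_J^2/\gamma^3\}$ for all $k$.*

*Proof.* Define
$$\hat s=2(1+\mu M)\gamma,\qquad B=2+4(1+\mu M)^2,\qquad\hat c=\frac{\mu\epsilon_J^2}{\omega M^3B^2\gamma^3}.$$
Choose $\kappa_2$ so small that $\omega\gamma^2\max\{B,M^2\}\le1$, $8M\omega\gamma\le\mu$, and $\hat s\le\frac12\min\{1,\hat c\}$. This is possible because $\gamma\le\kappa_2$ and $\gamma^4/\epsilon_J^2\le\kappa_2^4$.

Drop the index and write $W=\operatorname{diag}(h_1,h_2,h_3)$. Put $N=\gamma^2+\epsilon_J^2+s^2$ and $D=JW^{-1}J^T\in[N/M,MN]$. Step 1 gives $Jv=-\ell$ with $\ell=c\min\{1,\omega N\}$. Solving (1) gives
$$y=\frac{\mu\gamma/h_1+\mu s/h_3+\ell}D>0,\qquad d=\Big(\frac{\mu-\gamma y}{h_1},\ -\frac{\epsilon_Jy}{h_2},\ \frac{\mu-sy}{h_3}\Big).$$
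Since $d\ne0$, the algorithm does not stop. Before the slack reset, the new residual is
$$c_+=c-\alpha\ell+\alpha\epsilon_J^2y/h_2>0,\tag{15}$$
so the reset has no effect.

If $s\ge2\gamma$, then
$$d^s=\frac{\mu\gamma(\gamma-s)/h_1+\mu\epsilon_J^2/h_2-s\ell}{h_3D}\le-\frac{\mu\gamma^2}{2M^3N}.$$
In all cases $d^s\le\mu M$. Since $s_+=s(1+\alpha d^s)$, the slack decreases while $s>\hat s$, and the condition $s\le\hat s$ persists once it holds. It holds after finitely many iterations if $\sum_k\alpha_k=\infty$.

When $s\le\hat s$, one has $N\le B\gamma^2$ and $y\ge\mu/(M^2B\gamma)$. Then (15) gives
$$c_+-\hat c\ge(1-\alpha\omega B\gamma^2)(c-\hat c).\tag{16}$$

(a) If $\sum_k\alpha_k=\infty$, then (16) yields $\liminf_k\bar c_I(x_k)\ge\hat c-\hat s\ge\hat c/2$.

Suppose that Step 5 produced summable step sizes. By (15), $c_{k+1}\le c_k+C'\alpha_k(1+c_k)$ for some $C'$ independent of $k$. Then $c_k$, $d_k$, and $\Delta_k$ would be bounded, and $\alpha_k^{\max}$ would be bounded away from zero. Function values are exact, so the change in $\phi$ at a trial point would be $O(\alpha)$, uniformly in $k$. Since $\varepsilon_k\ge\epsilon_c>0$, the step sizes would be bounded away from zero, a contradiction.

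(b) Suppose that $\hat s<s\le1$ and $\bar c_I\ge1$. Then $s(s-\gamma)\ge N/4$ and $c\le(\bar c_I-1)+2$. Hence
$$\mu-\gamma y=\frac{\mu s(s-\gamma)/h_3+\mu\epsilon_J^2/h_2-\gamma\ell}D\ge\frac ND\Big(\frac\mu{4M}-\omega\gamma c\Big)\ge-M\omega\gamma(\bar c_I-1).$$
The next value of $\bar c_I-1$ is therefore at least $(1-M^2\omega\gamma^2)(\bar c_I-1)\ge0$. So $\bar c_I(x_k)\ge1$ up to and including the first iterate with $s_k\le\hat s$, if there is one. From then on, (16) gives $c_k\ge\min\{1,\hat c\}$, and so $\bar c_I(x_k)\ge\frac12\min\{1,\hat c\}$. ∎

Part (a) applies even to a run started at the exact solution of the barrier subproblem. Its bound can exceed one, since this theorem imposes no bound on $\bar c_I$. Part (b) covers the choice $s_0=1$ used in [4]. With $\gamma=\epsilon_J^{2/3}$, the violation stays of order at least one, although the relative Jacobian error $\epsilon_J/\gamma$ tends to zero with the noise.

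### 5.5. Limits That Apply to Every Algorithm

Our last result shows which of the bounds no change of method can improve. Part (b) uses the standard argument of indistinguishable instances; see, e.g., [8].

**Theorem 5.** *Let $\epsilon_f=\epsilon_c=\epsilon_g^2=\epsilon_J^2=\epsilon\le1$.*

*(a) There is an infeasible instance with $n=q=1$ on which every $z$ and $y$ satisfy*
$$\|g(z)+J(z)^Ty\|\cdot\|J(z)^Tc(z)\|\ge\mu\sqrt\epsilon .$$

*(b) Let $\sqrt\epsilon\le\gamma\le1$. There are noisy data with $\sigma_{\min}(J)\ge\gamma$ everywhere such that, for any point $\hat z$, some true problem consistent with these data has $\min_y\|\bar g(\hat z)+\bar J(\hat z)^Ty\|\ge\mu\sqrt\epsilon/(2\gamma)$.*

*(c) On one of the problems in (b), Algorithm 1 has an infinite run with $\bar\Delta_k\gtrsim\tau_{-1}\epsilon/\gamma^2$ for all $k$.*

*The bounds on the data in Assumption 2.1 hold on $\{x:|x^{(1)}|<2\}$, and the run in (c) satisfies all three assumptions, with $M$ depending only on $\mu$.*

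*Proof.* (a) Take $\bar f_0\equiv0$, $\bar c_I\equiv1$, and $J_I\equiv\sqrt\epsilon$, with the other evaluations exact. Then
$$\|g+J^Ty\|=\|(\sqrt\epsilon\,y,\ sy-\mu)\|\ge\frac{\mu\sqrt\epsilon}{\sqrt{\epsilon+s^2}},\qquad\|J^Tc\|=(1+s)\sqrt{\epsilon+s^2}.$$

(b) With $n=3$ and $q=1$, let $f_0=-\mu x^{(1)}$, $c_I=\gamma x^{(1)}$, $g_0\equiv(-\mu,0,\sqrt\epsilon)$, and $J_I\equiv[\,\gamma\ \ 0\ \ 0\,]$. These data are consistent with
$$\bar f_0=f_0,\qquad\bar c_I(x)=\gamma x^{(1)}+\epsilon\sin\big((x^{(2)}-\hat x^{(2)})/\sqrt\epsilon\big).$$
Wherever $x^{(2)}=\hat x^{(2)}$, every $y$ satisfies
$$\|\bar g+\bar J^Ty\|\ge\|(\gamma y-\mu,\ \sqrt\epsilon\,y)\|\ge\frac{\mu\sqrt\epsilon}{\sqrt{\gamma^2+\epsilon}}\ge\frac{\mu\sqrt\epsilon}{2\gamma}.$$

(c) Take $\hat x^{(2)}=0$, $x_0=(-1,0,0)$, $s_0=\gamma$, and $W_k=\operatorname{diag}(I,\mu)$. In every iteration $c_k=0$, $y_{k+1}=\mu/\gamma$, and $d_k=(0,0,-\sqrt\epsilon,0)$, so only $x^{(3)}$ moves. Since $\bar c_k=0$, one has $\bar v_k=0$ and $\bar\tau_k=\tau_{-1}$. Thus $\bar\Delta_k=\tau_{-1}\bar u_k^TW_k\bar u_k$. The claim follows from $\|W_k\bar u_k\|=\|\bar g_k+\bar J_k^T\bar y_{k+1}\|$ and the last display. ∎

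For $\gamma=0$, Theorem 1(b) gives $\chi_k\lesssim\epsilon^{1/6}$ and $\rho_k\lesssim\epsilon^{1/3}$ at one iterate. The product of these orders is $\sqrt\epsilon$. By part (a), no method can improve one of them without weakening the other. Parts (b) and (c) match the two estimates in Theorem 1(c).

## 6. Conclusion and Future Work

For a fixed barrier parameter, we have determined how the worst-case accuracy of the best iterate of the algorithm in [4] depends on the noise and on the conditioning of the constraints. With a fixed initial merit parameter, its stationarity guarantees can be strengthened to bounds that vanish with the noise, even without a rank assumption. They cannot be strengthened to the square-root bounds on infeasibility stationarity that other methods attain. In terms of the Jacobian noise alone, guaranteed feasibility requires $\gamma\gtrsim\sqrt{\epsilon_J}$, which is much more than the condition $\gamma>\epsilon_J$ assumed in [4].

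Our constants depend on $\mu$ and $\omega$, and we have not determined that dependence sharply. In Theorem 2, the residual at which the algorithm stalls is inversely proportional to $\omega$. This suggests enlarging the normal-step radius adaptively. Whether such a rule can remove the factor $\gamma^{-3}$ while keeping the guarantees of Theorem 1 remains open.
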